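# Are we there to stay? The active set complexity of proximal SAGA

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal SAGA reaches the optimal manifold of a nondegenerate problem, but it can be thrown off again when it reads an outdated entry of its gradient table. We ask when this happens for the last time. Take $m$ samples, condition number $m^{o(1)}$, nondegeneracy margin $m^{-\beta}$, and any constant step size $t<1/L$. We show that the worst-case answer is $(c+o(1))\,m\log m$, with $c$ an explicit function of $tL$ and $\beta$. When the margin is fixed and the initial table is inaccurate, the answer is $(1+o(1))\,m\log m$ on every such problem, while SVRG needs only $O(m)$ gradients. We also compute the exact constant for sparse linear regression with isotropic data.

## 1 Introduction

Many sparse learning tasks take the form

$$\min_{x\in\mathbb R^n}\ g(x)+h(x),\qquad g(x)=\frac1m\sum_{i=1}^m g_i(x),\tag{1}$$

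where $g_i$ is the loss on one sample and $h$ is a separable regularizer such as $\lambda\|x\|_1$. The nonsmoothness of $h$ pins some coordinates of the solution. The *active set complexity* $\bar k$ of a method is the iteration from which those coordinates are correct and remain so.

Sun et al. (2019) bound $\bar k$ for many methods by comparing their errors with a margin $\delta_{\min}$. For SAGA (Defazio et al., 2014), their Lemma 5 uses that no stored gradient is more than $m$ iterations old. This holds for a cyclic order, but under independent sampling some entries survive for about $m\log m$ iterations. SAGA applies an old entry at full weight, so a single one can push the iterate off the manifold. The next few gradients are then computed at a perturbed point and stored, and each can cause another departure later. How long does this cascade last?

### 1.1 Related work

Finite identification is classical (Burke and Moré, 1988; Hare and Lewis, 2004). Iteration bounds are known for proximal gradient methods (Liang et al., 2017; Nutini et al., 2019), and probabilistic guarantees for dual averaging (Lee and Wright, 2012) and a stabilized momentum method (Dai et al., 2023). Poon et al. (2018) prove that SAGA has $\bar k<\infty$ almost surely. They give no estimate, and their Remark 3.3 describes even a lower bound as challenging. We know of no earlier lower bound on $\bar k$ for SAGA.

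The age of table entries has been studied in connection with convergence (Zhu et al., 2026; Fareed and Lodhi, 2026). The sharpest mean-square rates we know for proximal SAGA are those of Morin and Giselsson (2020), and we compare with them in Section 3.

Our proofs borrow three ideas. The variational formula has the form of the speed of a branching random walk (Biggins, 1977). The sine test function in the lower bound comes from branching processes with absorption (Kesten, 1978; Brunet and Derrida, 1997). Comparing two runs that differ in one sample is the method of algorithmic stability (Hardt et al., 2016), which Lei et al. (2026) apply to the generalization of SAGA.

**Contributions** We determine the leading term of $\bar k$, including its constant, in three settings:

1. the worst case, for every $t<1/L$ and every polynomially small margin (Theorems 1 and 2);
2. every problem with a subpolynomial margin and an inaccurate initial table (Theorem 3);
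3. sparse linear regression with isotropic data (Theorem 4).

The upper bounds rest on the exact worst-case mean-square rate of SAGA for large $m$ (Proposition 1).

## 2 Active sets and table errors

### 2.1 Problem statement

Each $g_i$ is convex and $L$-smooth, $g$ is $\mu$-strongly convex, and $\kappa=L/\mu$. The function $h(x)=\sum_jh_j(x_j)$ is closed, proper and convex, and $x^*$ solves (1). At iteration $k$, SAGA draws $i_k$ independently and uniformly from $\{1,\dots,m\}$ and sets

$$x^{(k+1)}=\mathbf{prox}_{th}\Big(x^{(k)}-t\Big[\nabla g_{i_k}(x^{(k)})-y^{(k)}_{i_k}+\frac1m\sum_iy_i^{(k)}\Big]\Big).$$

It then overwrites $y_{i_k}$ with $\nabla g_{i_k}(x^{(k)})$. Throughout, we fix

$$a=tL\in(0,1),\qquad \rho=\frac{1-a}{2-a}.$$

Probabilities refer to the draws $i_k$. We write "w.h.p." for "with probability tending to 1 as $m\to\infty$".

Define the errors

$$u_k=\frac{x^{(k)}-x^*}{t},\qquad e_i^k=y_i^{(k)}-\nabla g_i(x^*),\qquad D_i(u)=\nabla g_i(x^*+tu)-\nabla g_i(x^*).$$

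With a bar denoting the average over $i$, the method becomes

$$s_k=u_k-D_{i_k}(u_k)+e^k_{i_k}-\bar e^k,\qquad u_{k+1}=\Pi(s_k),\qquad e_{i_k}^{k+1}=D_{i_k}(u_k).\tag{2}$$

Here $\Pi(s)=\big(\mathbf{prox}_{th}(x^*-t\nabla g(x^*)+ts)-x^*\big)/t$ is nonexpansive, and $\Pi(0)=0$.

### 2.2 Active sets

**Definition 1** (Nutini et al., 2019; Sun et al., 2019). The active set is $\mathcal Z=\{j:\partial h_j(x_j^*)\text{ is not a singleton}\}$, and the manifold is $\mathcal M=\{x:x_j=x_j^*\ \forall j\in\mathcal Z\}$. The margin $\delta_{\min}$ is the largest $\delta$ such that $-\nabla_jg(x^*)+[-\delta,\delta]\subseteq\partial h_j(x_j^*)$ for all $j\in\mathcal Z$. The active set complexity is

$$\bar k=\min\{K:x^{(k)}\in\mathcal M\text{ for all }k\ge K\}.$$

We assume $\mathcal Z\neq\emptyset$ and $0<\delta_{\min}<\infty$. The initial error is measured by

$$B=\max\big\{L\|x^{(0)}-x^*\|,\ \max_i\|e_i^0\|,\ \delta_{\min}\big\}.$$

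The next statement is the optimality condition of the proximal step. Its second half is the Wiggle Room Lemma of Sun et al. (2019).

**Lemma 1.** *We have $x_j^{(k+1)}=x_j^*$ if and only if $(s_k-\nabla g(x^*))_j\in\partial h_j(x_j^*)$. In particular, $\|s_k\|\le\delta_{\min}$ implies $x^{(k+1)}\in\mathcal M$.*

### 2.3 Example

For motivation, take $g_i(x)=x^2/2$ on $\mathbb R$, and neglect $\bar e$ and the prox. Suppose $u=0$ and a single entry has error 1. After about one epoch of $m$ iterations that entry is drawn, and $u$ jumps to 1. The following iterations write the errors

$$a,\quad a(1-a),\quad a(1-a)^2,\quad\dots$$

into the table, where each waits to be drawn in turn. Their logarithms thus form a branching random walk. In one generation, the sum of $p$th powers is multiplied by

$$\Phi(p)=\frac{a^p}{1-(1-a)^p}.\tag{3}$$

The following definition extends this multiplier to any problem.

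**Definition 2.** The *$p$-gain* of a problem is the least $\phi$ such that, for all $u$,

$$\frac1m\sum_i\|D_i(u)\|^p\le\phi\Big(\|u\|^p-\frac1m\sum_i\|u-D_i(u)\|^p\Big).$$

**Lemma 2.** *For $p\ge2$, every problem has $p$-gain at most $\Phi(p)$.*

## 3 Manifold identification by SAGA

### 3.1 Upper bounds

Lemma 2 and the results of this subsection are proved in Appendix A. Put $N_k=\|u_k\|^2+(1-a)\sum_i\|e_i^k\|^2$, and note that $1-\Phi(2)=2\rho$.

**Proposition 1.** *For $0<r<2\rho$ there is $C=C(a,r)$ such that, if $m\ge C\kappa$, then $\mathbb EN_k\le Ce^{-rk/m}N_0$ from every initial state.*

Identification depends on the largest table error, so we also need higher moments.

**Theorem 1.** *Let $p\ge2$ and $0<r<\min\{1-\phi,\,p\rho\}$. There is $C=C(a,p,\phi,r)$ such that, for every problem with $p$-gain at most $\phi$ and $m\ge C\kappa$, and every $\eta\in(0,1)$,*

$$\bar k\le\frac mr\Big(\log m+p\log\frac{C\kappa B}{\eta\,\delta_{\min}}\Big)$$

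*with probability at least $1-\eta$.*

### 3.2 The worst case

For a function $\Psi:[2,\infty)\to[0,1)$, define

$$c_\Psi(\beta)=\inf_{p\ge2}\ \frac{1+p\beta}{\min\{1-\Psi(p),\ p\rho\}}.\tag{4}$$

**Theorem 2.** *Fix $a\in(0,1)$ and $\beta\ge0$.*

1. *For every sequence of problems with $\kappa=m^{o(1)}$ and $B/\delta_{\min}\le m^{\beta+o(1)}$, and every $\epsilon>0$, w.h.p. $\bar k\le(c_\Phi(\beta)+\epsilon)\,m\log m$.*
2. *There are $\ell_1$-regularized least squares problems of fixed dimension, with bounded $\kappa$, $B/\delta_{\min}=2m^\beta$ and $y_i^{(0)}=\nabla g_i(x^{(0)})$, on which $\bar k/(m\log m)\to c_\Phi(\beta)$ in probability.*

Part 1 follows from Lemma 2 and Theorem 1 with $\eta=1/\log m$. Part 2 is proved in Appendix C.

The theorem also shows that $2\rho$ is optimal in Proposition 1. A mean-square rate $r$ gives $c_\Phi(\beta)\le(2+2\beta)/r$ by Markov's inequality and a union bound, while $c_\Phi(\beta)\ge\beta/\rho$ for all $\beta$.

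At the usual step size $t=1/(3L)$ we have $\Phi(p)=1/(3^p-2^p)$. The choice $p=2$ is then optimal exactly when $\beta$ is at least a threshold $\beta_*\approx1.23$.

| $\beta$ | 0 | 1/4 | 1/2 | 2 |
|---|---|---|---|---|
| Bound from the earlier mean-square rate | 1.91 | 2.86 | 3.82 | 9.54 |
| Exact worst case $c_\Phi(\beta)$ | 1 | 1.81 | 2.47 | 6.25 |
| Isotropic regression, limit as $n\to\infty$ (Section 4) | 1 | 1.63 | 2.25 | 6 |

Table 1: **Constants in front of $m\log m$** for $t=1/(3L)$.

**Previous work** When $\kappa\to\infty$ and $m/\kappa\to\infty$, Theorem 4.7 of Morin and Giselsson (2020) gives the mean-square rate $r=1-(\sqrt{2/a}-1)^{-2}$ per epoch, for $a<1/2$. With Lemma 1 and a maximal inequality, this yields the constant $(1+2\beta)/r$ in the first row of Table 1. For $\kappa=1$ their rate tends to $2\rho$. Proposition 1 extends that rate to all $\kappa=o(m)$.

### 3.3 A fixed margin

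Call entry $i$ *$d$-misleading* if, for some $j\in\mathcal Z$, the number $(e_i^0-\nabla g(x^*))_j$ is at distance at least $d>0$ from $\partial h_j(x_j^*)$. For $h=\lambda\|\cdot\|_1$, an initial error of size $3\lambda$ in an active coordinate makes an entry $\lambda$-misleading.

**Theorem 3.** *Suppose that $\kappa$, $B/\delta_{\min}$ and $B/d$ are at most $m^{o(1)}$, and that $m^{1-o(1)}$ entries are $d$-misleading. Then $\bar k/(m\log m)\to1$ in probability.*

Here the leading term does not depend on the step size, the conditioning or the margin. The logarithm is due to rare late departures, and SVRG avoids it.

**Proposition 2.** *Fix $\eta\in(0,1)$, and let $\kappa$ and $B/\delta_{\min}$ be bounded as $m\to\infty$. With probability at least $1-\eta$, only $O(m)$ iterates of SAGA lie outside $\mathcal M$. If the initial objective gap is $O(\delta_{\min}^2/L)$, then with probability at least $1-\eta$, prox-SVRG with step size $0.1/L$ and $\lceil100\kappa\rceil$ inner iterations stays on $\mathcal M$ after $O(m)$ gradient evaluations.*

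Both results are proved in Appendix B.

## 4 Application to sparse linear regression

Fix $n\ge1$ and $\theta\in(0,1]$. Let $\pi$ be the law of a random projection $P$ that equals $vv^T$ with probability $\theta$, where $v$ is uniform on the unit sphere of $\mathbb R^n$, and equals $I$ otherwise.

**Assumption 1.** We have $g_i(x)=\frac12\|P_ix-b_i\|^2$, $L=1$ and $h=\lambda\|\cdot\|_1$. The $P_i$ are orthogonal projections whose empirical law tends weakly to $\pi$. Both $\lambda$ and $\delta_{\min}$ are $m^{-\beta+o(1)}$ for some $\beta>0$. Finally, $\|x^{(0)}-x^*\|=\Theta(1)$ and $y_i^{(0)}=\nabla g_i(x^{(0)})$.

For $\theta=1$ this includes the Lasso with normalized Gaussian rows. The usual statistical choice of $\lambda$ corresponds to $\beta=1/2$. Let $\zeta$ be the squared norm of the image under $P$ of a fixed unit vector, and put

$$\Psi(p)=\frac{a^p\,\mathbb E\zeta^{p/2}}{1-\mathbb E\big(1-a(2-a)\zeta\big)^{p/2}}.\tag{5}$$

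Then $\Psi(2)=\Phi(2)$, and $\Psi=\Phi$ when $n=1$.

**Theorem 4.** *Under Assumption 1, suppose that*

$$-\Psi'(2)\ge\frac{2\rho\beta}{1+2\beta}.\tag{6}$$

*Then $\bar k/(m\log m)\to c_\Psi(\beta)$ in probability. If $\theta=1$ and $n+2\ge3a^2e^{2(1-a)/a}$, then (6) holds for every $\beta>0$.*

At $t=1/(3L)$ the last condition reads $n\ge17$. For $\theta=1$ and $p>2$ we have $\Psi(p)=O(n^{1-p/2})$, so $c_\Psi(\beta)\to1+\beta/\rho$ as $n\to\infty$. Thus, letting $m$ and then $n$ grow,

$$\bar k\sim m\log m+\frac{2-tL}{1-tL}\,m\log\frac1{\delta_{\min}}.$$

## 5 Conclusions

The last departure of SAGA from the manifold is governed by the largest errors in its table, and formula (4) gives its time to leading order. We have not determined the lower-order terms, or the constant when $\kappa$ is a positive power of $m$. In the latter case Theorem 1 still gives an upper bound as long as $m\ge C\kappa$.

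## A Upper bounds

Constants $C$ depend only on fixed parameters and may change between lines. We write $\mathbb E_k$ for expectation given the history before $i_k$ is drawn. We use Ville's inequality: a nonnegative supermartingale $Y$ stays at most $Y_0/\eta$ with probability at least $1-\eta$.

Cocoercivity and strong convexity give

$$\|D_i(u)-D_i(u')\|^2\le a\langle D_i(u)-D_i(u'),u-u'\rangle,\qquad\langle\bar D(u)-\bar D(u'),u-u'\rangle\ge\frac a\kappa\|u-u'\|^2.\tag{7}$$

In particular, $D_i$ is $a$-Lipschitz and $I-D_i$ is nonexpansive. Set

$$Q_k=\langle\bar D(u_k),u_k\rangle,\qquad A_k=\frac1m\sum_i\|D_i(u_k)\|^2\le aQ_k,\qquad S_k=\frac1m\sum_i\|e_i^k\|^2.$$

### A.1 Proof of Lemma 2

Write $\|D_i(u)\|^2=\vartheta a^2\|u\|^2$ with $\vartheta\in[0,1]$. By (7),

$$\|u-D_i(u)\|^2\le\big(1-\vartheta+\vartheta(1-a)^2\big)\|u\|^2.$$

Since $z\mapsto z^{p/2}$ is convex and $\vartheta\ge\vartheta^{p/2}$,

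$$\|u\|^p-\|u-D_i(u)\|^p\ge\vartheta\big(1-(1-a)^p\big)\|u\|^p\ge\|D_i(u)\|^p/\Phi(p).$$

Now average over $i$. □

### A.2 Proof of Proposition 1

Give states $w=(u,e_1,\dots,e_m)$ the norm $|w|^2=\|u\|^2+(1-a)\sum_i\|e_i\|^2$. Let $T_i$ be the update (2) with index $i$. It is $C$-Lipschitz and fixes 0.

**Lemma 3.** *For all states $w,w'$,*

$$\frac1m\sum_i|T_iw-T_iw'|^2\le\Big(1+\frac Cm\Big)|w-w'|^2-(1-a)\langle\bar D(u)-\bar D(u'),u-u'\rangle.$$

*Proof.* Define $Q,A,S$ as above from the differences $u-u'$, $D_i(u)-D_i(u')$ and $e_i-e_i'$. On average, the $u$-part of the squared distance grows by at most $-2Q+2A+2S$. The table part changes by $(1-a)(A-S)$. The total is at most $-(1-a)(2-a)Q+(1+a)S$. □

Taking $w'=0$ shows that $(1+C/m)^{-k}N_k$ is a supermartingale. Summing also gives, for each integer $T$,

$$\sum_{k<Tm}\mathbb E(Q_k+S_k)\le C_TN_0.\tag{8}$$

**Step 1: a smoothed table.** Let $D_i^\circ=D_i-\bar D$ and $X_k=\frac1m\sum_i\langle D_i^\circ(u_k),e_i^k\rangle$. Expanding the square,

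$$\mathbb E_k\|s_k\|^2=\|u_k\|^2-2Q_k+A_k+S_k-\|\bar e^k\|^2-2X_k.\tag{9}$$

Bounding $X_k$ by Young's inequality would lose the sharp rate. Instead, define for all $i$

$$\hat e_i^0=e_i^0,\qquad\hat e_i^{k+1}=\Big(1-\frac1m\Big)\hat e_i^k+\frac1mD_i(u_k).$$

Let $\hat X_k$ be $X_k$ with $\hat e$ in place of $e$, and let $H_k=\sum_i\|\hat e_i^k-\frac1m\sum_j\hat e_j^k\|^2$. Expanding $H_{k+1}$ and dividing by $1-1/m$ gives

$$H_{k+1}\le\Big(1-\frac1m\Big)H_k+2\hat X_k+\frac{A_k}{m-1}.$$

Put $V_k=\|u_k\|^2+H_k+mS_k/(1-r)$. Since $\mathbb E_k[mS_{k+1}]=mS_k+A_k-S_k$,

$$\mathbb E_kV_{k+1}\le\|u_k\|^2+\Big(1-\frac rm\Big)\Big(H_k+\frac{mS_k}{1-r}\Big)-\Big[2-a-\frac a{1-r}-\frac a{m-1}\Big]Q_k-2(X_k-\hat X_k).$$

As $r<2\rho$, the bracket exceeds a positive constant for large $m$. By (7), for $m\ge C\kappa$ we obtain

$$\mathbb EV_{k+1}\le(1-r/m)\,\mathbb EV_k+2|\mathbb E(X_k-\hat X_k)|.\tag{10}$$

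**Step 2: leaving one index out.** Fix $i$. Run a second copy $w_k'$ from $w_0$ with the same draws, except that each draw of $i$ is replaced by a fresh uniform index different from $i$. The whole sequence $(w_k')$ is independent of the indicators $I_k=\mathbf 1\{i_k=i\}$.

Let $\tilde N_k$ and $\tilde U_k$ be the averages over $i$ of $\mathbb E|w_k-w_k'|^2$ and $\mathbb E\|u_k-u_k'\|^2$. For the common draws we use Lemma 3. For the replaced draw, which has probability $1/m$, we use

$$|T_iw-T_jw'|^2\le C\big(|w-w'|^2+\|D_i(u)-e_i\|^2+\|D_j(u)-e_j\|^2\big).$$

This gives

$$\tilde N_{k+1}\le\Big(1+\frac Cm\Big)\tilde N_k-\frac{a(1-a)}\kappa\tilde U_k+\frac Cm\mathbb E(A_k+S_k).$$

Since $\tilde N_0=0$, (8) implies

$$\sum_{k<Tm}\tilde U_k\le C_T\frac\kappa mN_0.\tag{11}$$

**Step 3: the cross term.** For the same $i$, write

$$z_k:=e_i^k-\hat e_i^k=\omega_ke_i^0+\sum_{l<k}\omega_{kl}D_i(u_l).$$

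Here $\omega_k$ is the centered indicator that $i$ is not drawn before $k$, and $\omega_{kl}$ is the centered indicator that its last draw before $k$ is at time $l$. Define $z_k'$ by the same formula with $u_l'$ in place of $u_l$. The weights are centered functions of $(I_l)$, so $\mathbb E\langle D_i^\circ(u_k'),z_k'\rangle=0$. Therefore

$$\mathbb E\langle D_i^\circ(u_k),z_k\rangle=\mathbb E\langle D_i^\circ(u_k),z_k-z_k'\rangle+\mathbb E\langle D_i^\circ(u_k)-D_i^\circ(u_k'),z_k'\rangle.\tag{12}$$

At most one of the last-draw indicators is nonzero, and each has mean at most $1/m$. So, for any vectors $d_l$ determined before $i_l$ is drawn,

$$\mathbb E\Big\|\sum_{l<k}\omega_{kl}d_l\Big\|^2\le2\sum_{l<k}\mathbb E\Big[\Big(I_l+\frac1m\Big)\|d_l\|^2\Big]=\frac4m\sum_{l<k}\mathbb E\|d_l\|^2.$$

Average over $i$, sum over $k<Tm$, and use (8), (11) and $\kappa\le m$.

- The mean squares of $z_k-z_k'$ and $D_i^\circ(u_k)-D_i^\circ(u_k')$ total at most $C_T(\kappa/m)N_0$.
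- The mean squares of $D_i^\circ(u_k)$, $z_k$ and hence $z_k'$ total at most $C_TN_0$.

Applying Cauchy–Schwarz to (12) gives

$$\sum_{k<Tm}|\mathbb E(X_k-\hat X_k)|\le C_T\sqrt{\kappa/m}\,N_0.$$

**Step 4: restarting.** We have $N_k\le V_k$ and $V_0\le CN_0$. Hence (10) yields

$$\mathbb EN_{Tm}\le\big(Ce^{-rT}+C_T\sqrt{\kappa/m}\big)N_0,$$

with $C$ independent of $T$. Given $r'<r$, choose $T$ and then $m/\kappa$ large enough that this factor is at most $e^{-r'T}$. Iterate by the Markov property, and use Lemma 3 within each block. Since $r'<r<2\rho$ were arbitrary, the proposition follows. □

### A.3 Proof of Theorem 1

**Lemma 4.** *Under the hypotheses of Theorem 1, with probability at least $1-\eta$,*

$$\sup_k e^{rk/m}\sum_i\|e_i^k\|^p+\sum_ke^{rk/m}\|u_k\|^p\le m\Big(\frac{C\kappa B}\eta\Big)^p.$$

*Proof.* For $x,y\ge0$ and $\epsilon>0$ we have $(x+y)^p\le x^p+(1+\epsilon)y^p+C_\epsilon x^{p-1}y$. This is immediate when $x/y$ is small, and otherwise follows from the mean value theorem.

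Apply it with $x=\|u_k-D_{i_k}(u_k)\|\le\|u_k\|$ and $y=\|e_{i_k}^k-\bar e^k\|$. Let $M_k=\frac1m\sum_i\|e_i^k\|^p$. Then $\mathbb E_ky\le\sqrt{S_k}$ and $\mathbb E_ky^p\le(1+\epsilon)M_k+C_\epsilon S_k^{p/2}$. By Young's inequality,

$$\mathbb E_k\|u_{k+1}\|^p\le\mathbb E_kx^p+\frac\epsilon\kappa\|u_k\|^p+(1+\epsilon)^2M_k+C_\epsilon\kappa^{p-1}S_k^{p/2}.$$

The gain assumption and (7) give, respectively,

$$\phi\,\mathbb E_kx^p+\mathbb E_k\|D_{i_k}(u_k)\|^p\le\phi\|u_k\|^p,\qquad\mathbb E_kx^p\le\|u_k\|^{p-2}\mathbb E_kx^2\le\Big(1-\frac a\kappa\Big)\|u_k\|^p.$$

Choose $\phi_1\in(\phi,1-r)$, and now set $V_k=\phi_1\|u_k\|^p+mM_k$. For small $\epsilon$ and $m\ge C\kappa$, these inequalities combine to give

$$\mathbb E_kV_{k+1}\le\Big(1-\frac rm\Big)V_k-\frac{c_0}\kappa\|u_k\|^p+C\kappa^{p-1}S_k^{p/2},\qquad c_0=\frac{a(\phi_1-\phi)}2.\tag{13}$$

To control the last term, choose $r'\in(r,p\rho)$ and $r''\in(2r'/p,2\rho)$. Note that $N_0\le CmB^2$. By Proposition 1, Lemma 3 and Ville's inequality,

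$$\mathbb P\Big(\max_{jm\le k<(j+1)m}S_k>z\Big)\le CB^2e^{-r''j}/z.$$

Take $z$ to be a large multiple of $\eta^{-1}B^2e^{-2r'j/p}$, and sum over $j$. With probability at least $1-\eta/2$, the last term of (13) is at most $\Theta e^{-r'k/m}$ for all $k$, where $\Theta=C\kappa^{p-1}\eta^{-p/2}B^p$.

Stopped when this bound first fails, the process

$$e^{rk/m}\big(V_k+C_1m\Theta e^{-r'k/m}\big)+\frac{c_0}\kappa\sum_{l<k}e^{rl/m}\|u_l\|^p$$

is a nonnegative supermartingale, provided $C_1m(1-e^{-(r'-r)/m})\ge e^{r/m}$. A constant $C_1$ achieves this. The initial value is at most $Cm\Theta$. Ville's inequality and $1+p/2\le p$ finish the proof. □

On this event,

$$\|s_k\|\le\|u_k\|+2\max_i\|e_i^k\|\le(me^{-rk/m})^{1/p}\,C\kappa B/\eta$$

for all $k$. Theorem 1 now follows from Lemma 1. □

## B Fixed margins

We use two elementary facts here and in Appendix C.

- **(F1)** Of $N$ specified entries, the number not drawn in $k$ iterations has mean $N(1-1/m)^k$. Its variance is at most its mean, because the indicators are negatively correlated.
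- **(F2)** Suppose that, at certain times recognizable from the past, an event has conditional probability at least $z$. The probability that $N$ such times pass without the event is at most $(1-z)^N$.

**Proof of Theorem 3.** The upper bound is Theorem 2(1), since $c_\Phi(0)=1$.

For the lower bound, fix $\epsilon\in(0,1)$ and let $K=\lceil(1-\epsilon)m\log m\rceil$. Call $k\in[K,K+m)$ *exposed* if $\|u_k\|+\sqrt{S_k}<d$ and at least $m^{\epsilon/2}$ misleading entries have never been drawn. By (F1) and Lemma 4 with $p=2$, w.h.p. at least $m/2$ of these times are exposed.

If one of those entries is drawn at an exposed time, then $\|s_k-e_{i_k}^0\|<d$. Lemma 1 gives $x^{(k+1)}\notin\mathcal M$. Such a draw has conditional probability at least $m^{\epsilon/2-1}$, so by (F2) one occurs w.h.p. □

**Proof of Proposition 2.** A stored value is overwritten when it is drawn. Hence

$$\sum_{k\ge K}\|e_{i_k}^k\|^2\le mS_K+\sum_{k\ge K}\|u_k\|^2.$$

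Lemma 4 with $p=2$ and $r=\rho$ now gives $\sum_{k\ge K}\|s_k\|^2\le m(C\kappa B/\eta)^2e^{-\rho K/m}$. For some $K=O(m)$ this is at most $m\delta_{\min}^2$. By Lemma 1, at most $m$ later iterates lie outside $\mathcal M$.

For prox-SVRG with the stated parameters, the expected objective gap at the snapshot shrinks by a factor of at most $0.84$ per outer loop (Xiao and Zhang, 2014, Theorem 1). If $\tilde u$ is the scaled snapshot error, the residual in Lemma 1 is $s=u-D_i(u)+D_i(\tilde u)-\bar D(\tilde u)$. Thus $\|s\|\le\|u\|+0.2\|\tilde u\|$, and $\|s\|\le C\kappa\|\tilde u\|$ throughout the inner loop. By strong convexity, Markov's inequality and a union bound, with probability at least $1-\eta$ this is at most $\delta_{\min}$ in all outer loops after the first $O(1)$. Each loop costs $m+O(\kappa)$ gradients. □

## C Isotropic regression and the worst case

Under Assumption 1, $\kappa$ and $B$ are bounded, and

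$$D_i(u)=aP_iu,\qquad P_ie_i^k=e_i^k,\qquad\|\Pi(s)-s\|\le2\sqrt n\,\lambda.\tag{14}$$

A fixed positive fraction of the initial errors $e_i^0=P_i(x^{(0)}-x^*)$ have norm bounded below.

Weak convergence to $\pi$, or to a finite product of copies of $\pi$, is uniform over bounded families of functions with a common Lipschitz constant. In particular, the $p$-gain tends to $\Psi(p)$. Theorem 1 therefore gives the upper bound in Theorem 4, and Lemma 2 gives $\Psi\le\Phi$.

### C.1 Choice of parameters

For a unit vector $v$ and independent $P^1,P^2,\ldots\sim\pi$, set

$$W_j=\|aP^j(I-aP^{j-1})\cdots(I-aP^1)v\|.$$

By rotation invariance, $W_j^2=a^2\zeta_j\prod_{l<j}(1-a(2-a)\zeta_l)$ with independent copies $\zeta_l$ of $\zeta$. Hence

$$\Psi(p)=\sum_{j\ge1}\mathbb EW_j^p.$$

So $r(p):=1-\Psi(p)$ is concave, with $r'>0$ and $r(2)=2\rho$.

For $\theta=1$ we have $\mathbb E\zeta=1/n$ and $\mathbb E\zeta^2=3/(n(n+2))$. Use $W_j\le a\sqrt{\zeta_j}$, and Jensen's inequality for the law weighted by $\zeta$, to get

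$$-\Psi'(2)=\sum_j\mathbb E\Big[W_j^2\log\frac1{W_j}\Big]\ge\frac a{2-a}\Big(\log\frac1a+\frac12\log\frac{n+2}3\Big).\tag{15}$$

This is at least $\rho$ when $n+2\ge3a^2e^{2(1-a)/a}$, which proves the last assertion of Theorem 4.

Now assume (6). Let $c=c_\Psi(\beta)$ and $p_1=\max\{p\ge2:r(p)\ge p\rho\}$. The ratio in (4) decreases on $[2,p_1]$ and tends to infinity with $p$. So $c=(1+p\beta)/r(p)$ for some minimizer $p\ge p_1$, which we fix. Put

$$\sigma=r'(p),\qquad\gamma=r(p)-p\sigma,\qquad\tau=(\beta-\sigma/\gamma)/\rho.$$

Optimality gives $\beta\ge c\sigma$, with equality if $p>p_1$. It follows that $\gamma\ge1/c$, $\tau\ge0$, and $\sigma<r(p)/p\le\rho$. We claim that

$$c=\tau+1/\gamma,\qquad\beta=\rho\tau+\sigma/\gamma.\tag{16}$$

The second identity is the definition of $\tau$. If $\beta=c\sigma$, then $\gamma=1/c$ and $\tau=0$, which gives the first. Otherwise $p=p_1$ and $\gamma=p(\rho-\sigma)$, so $\tau+1/\gamma=(1+p\beta)/(p\rho)=c$.

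If $p=2$, then (6) forces $\beta=c\sigma$. Hence $\tau>0$ implies $p_1>2$.

The lower bound follows the two terms in (16). For $\tau\log m$ epochs we track the bulk of the table. For a further $(\log m)/\gamma$ epochs we track a shrinking family of unusually large entries.

Write $\alpha_k=e^{\rho k/m}$. Let $K=O(m\log m)$ and $q\in[2,p_1]$. Lemma 4, with rates arbitrarily close to $q\rho$, shows that w.h.p.

$$\max_{k\le K}\alpha_k^q\sum_i\|e_i^k\|^q+\sum_{k\le K}\alpha_k^q\|u_k\|^q\le m^{1+o(1)}.\tag{17}$$

### C.2 The bulk of the table

**Lemma 5.** *For every $\epsilon>0$, w.h.p. at least $m^{1-\epsilon}$ entries have norm at least $m^{-\rho\tau-\epsilon}$ at time $K=\lceil\tau m\log m\rceil$.*

*Proof.* This is clear for $\tau=0$. Otherwise fix $2<q\le\min\{p_1,4\}$, and use (17) with exponents 2 and $q$. Let $\epsilon$ be small and $K_0=\lceil\epsilon m\log m\rceil$.

We first show that the table mean is negligible. By (2) and (14), the vector $v_k=\bar e^k+u_k/m$ satisfies

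$$v_{k+1}=(1-1/m)v_k+u_k/m^2+O(\lambda/m).$$

We have $\alpha_k\|u_k\|\le m^{1/2+o(1)}$ and $\rho\tau<\beta$. So, for $K_0\le k\le K$,

$$\alpha_k(\|\bar e^k\|+\lambda)\le Ce^{-(1-\rho)k/m}+m^{-1/2+o(1)}+m^{\rho\tau-\beta+o(1)}\le Cm^{-(1-\rho)\epsilon}.\tag{18}$$

By (14), $A_k=aQ_k$ and $X_k=a\langle u_k,(I-\bar P)\bar e^k\rangle$. Thus (9) shows that $V_k=\Phi(2)\|u_k\|^2+mS_k$ satisfies

$$\mathbb E_kV_{k+1}\ge(1-2\rho/m)V_k-C(\|u_k\|+\sqrt{S_k})(\|\bar e^k\|+\lambda).$$

Take the Doob decomposition of $(1-2\rho/m)^{-k}V_k$ on $[K_0,K]$, where the prefactor is $(1+o(1))\alpha_k^2$. The following hold w.h.p.

- The initial value is at least $m^{1-(1-2\rho)\epsilon}/C$, by (F1) applied to the initial errors.
- The total drift is at least $-m^{1-(1-\rho)\epsilon+o(1)}$, by (17), (18) and Cauchy–Schwarz.
- The martingale part at time $K$ has absolute value at most $m^{2/q+o(1)}$.

For the last claim, note that $|V_{k+1}-V_k|\le C(\|u_k\|^2+\|e_{i_k}^k\|^2+S_k)$. By (17), the conditional absolute $(q/2)$th moments of the martingale increments sum to at most $m^{1+o(1)}$ w.h.p. Stop before this predictable sum exceeds its bound. Then apply Markov's inequality and $\mathbb E|\sum d_k|^s\le2\sum\mathbb E|d_k|^s$, which holds for martingale differences and $1\le s\le2$ (von Bahr and Esseen, 1965).

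For small $\epsilon$ the initial value dominates. Also $\alpha_K^2\|u_K\|^2\le m^{2/q+o(1)}$, so $\alpha_K^2S_K\ge m^{-\epsilon}$. Let $f$ be the fraction of entries with $\alpha_K^2\|e_i^K\|^2\ge m^{-\epsilon}/2$. Hölder's inequality and (17) give $m^{-\epsilon}/2\le f^{1-2/q}m^{o(1)}$. Since $\epsilon$ is arbitrarily small, the lemma follows. □

### C.3 Proof of the lower bound in Theorem 4

Fix $0<\tau_1<1/\gamma$. By (16), it suffices to show that $\bar k\ge(\tau+\tau_1)m\log m$ w.h.p. Choose $0<\epsilon<\min\{\sigma,\rho-\sigma\}$ so small that

$$\rho(\tau+\epsilon/2)+(\sigma+\epsilon)\tau_1<\beta,\qquad(\gamma+3\epsilon)\tau_1<1-4\epsilon.\tag{19}$$

**Step 1: a test function.** Let $\nu$ be the sum over $j\le J$ of the laws of $\log(1/W_j)$, restricted to $[0,R]$. Let $\omega>0$ be the frequency for which $\sin(\omega\xi)$ has its first positive zero at $R$. Set

$$\tilde\sigma=\int e^{-pz}\frac{\sin\omega z}\omega\,d\nu(z),\qquad\tilde\gamma=1-p\tilde\sigma-\int e^{-pz}\cos(\omega z)\,d\nu(z).$$

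By dominated convergence, we can fix $J$ and $R$ so that these are within $\epsilon$ of $\sigma$ and $\gamma$.

Let $\xi^*$ maximize $\psi_0(\xi)=e^{p\xi}\sin\omega\xi$ on $[0,R]$. Define $\psi=0$ on $[-\infty,0]$, $\psi=\psi_0$ on $[0,\xi^*]$, and $\psi=\psi_0(\xi^*)$ afterwards. This function is bounded, Lipschitz and nondecreasing. It satisfies

$$\tilde\sigma\psi'(\xi)-\psi(\xi)+\int\psi(\xi-z)\,d\nu(z)\ge-\tilde\gamma\psi(\xi)\qquad(0<\xi\le\xi^*).\tag{20}$$

Indeed, $\psi_0$ satisfies this with equality by the addition formula, and $\psi\ge\psi_0$ on $[-R,\xi^*]$.

Put $k_0=\lceil(\tau+\epsilon)m\log m\rceil$ and $k_1=k_0+\lceil\tau_1m\log m\rceil$. Define a moving barrier, the heights of the entries above it, and their total score:

$$\Lambda_k=m^{-\rho(\tau+\epsilon/2)}e^{-\tilde\sigma(k-k_0)/m},\qquad\xi_i^k=\log\frac{\|e_i^k\|}{\Lambda_k},\qquad F_k=\sum_i\psi(\xi_i^k).$$

Lemma 5 with $\rho\epsilon/4$ in place of $\epsilon$, followed by (F1), gives $F_{k_0}\ge m^{1-2\epsilon}$ w.h.p.

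**Step 2: quiet frames.** Split $[k_0,k_1]$ into frames of constant length $\ell=\lceil2J^2/\epsilon\rceil$, discarding any remainder. Fix a small $\epsilon_1>0$. Call the frame starting at $k$ *quiet* if

$$\|u_k\|+\sqrt{S_k}+\lambda\le m^{-2\epsilon_1}\Lambda_k.$$

Since $\tilde\sigma<\rho$, we have $\alpha_k\Lambda_k\ge m^{\rho\epsilon/2}$. By (19), $\Lambda_{k_1}/\lambda$ is at least a positive power of $m$. So, for small enough $\epsilon_1$, (17) with $q=2$ shows that w.h.p. only $o(m)$ frames are not quiet.

**Step 3: the drift in a quiet frame.** We claim that in a quiet frame, for large $m$,

$$\mathbb E_kF_{k+\ell}\ge\Big(1-(\gamma+2\epsilon)\frac\ell m\Big)F_k.\tag{21}$$

All $o(\cdot)$ terms below are uniform over quiet states and entries. Call an entry *small* if its norm at time $k$ is at most $m^{-\epsilon_1}\Lambda_k$. All but a fraction $m^{-2\epsilon_1}$ of the entries are small.

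For $i$ with $\xi_i^k>0$ and $0\le l<\ell-J$, let $E_{il}$ be the event that $i_{k+l}=i$ and the other draws of the frame are distinct small entries. These events are disjoint. Given $i_{k+l}=i$, the event $E_{il}$ has probability $1-o(1)$.

On $E_{il}$, induction over the $\ell$ steps, using (2) and (14), gives $\bar e=o(\|e_i^k\|)$ throughout the frame. It also gives, for $0\le j\le J$,

$$u_{k+l+j+1}=(I-aP_{i_{k+l+j}})\cdots(I-aP_{i_{k+l+1}})\,e_i^k+o(\|e_i^k\|).\tag{22}$$

Thus the $J$ entries written after the draw of $i$ have norms $(W_j+o(1))\|e_i^k\|$, with $W_j$ computed from the drawn projections. They survive to the end of the frame, since the draws are distinct.

Let $\xi=\min\{\xi_i^k,\xi^*\}$. The functions $W\mapsto\psi(\xi+\log W)$ are uniformly Lipschitz. By monotonicity of $\psi$ and weak convergence, these new entries contribute, after summing over $l$, at least

$$\frac{\ell-J}m\Big(\int\psi(\xi-z)\,d\nu(z)-o(1)\Big)$$

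to $\mathbb E_kF_{k+\ell}$. In addition, entry $i$ is not drawn with probability at least $1-\ell/m$. In that case it contributes $\psi(\xi+\tilde\sigma\ell/m)$. No contribution is counted twice.

Choose $\xi_0>0$ with $\tilde\sigma\psi'\ge\psi$ on $(0,2\xi_0)$. If $\xi<\xi_0$, survival alone contributes at least $(1-\ell/m)e^{\ell/m}\psi(\xi)\ge(1-\ell^2/m^2)\psi(\xi)$.

If $\xi\ge\xi_0$, then $\psi(\xi)$ is bounded below, and $\int\psi(\xi-z)\,d\nu(z)\le J\psi(\xi)$. By (20), the two contributions total at least

$$\Big(1-\frac\ell m\Big(\tilde\gamma+\frac{J^2}\ell+o(1)\Big)\Big)\psi(\xi).$$

Summing over $i$ proves (21).

**Step 4: the score stays large.** In any frame $|F_{k+\ell}-F_k|\le C$, since at most $\ell$ entries change and the other heights rise by $\tilde\sigma\ell/m$. Only drawn entries lose score. So the negative part of $\chi=F_{k+\ell}/F_k-1$ satisfies $\mathbb E_k\chi_-\le\ell/m$.

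While $F_k\ge m^\epsilon$, we have $|\chi|\le\epsilon_m:=Cm^{-\epsilon}$, and therefore

$$\frac1{1+\chi}\le1-(1-2\epsilon_m)\chi+4\epsilon_m\chi_-.$$

Together with (21), this gives

$$\mathbb E_k\frac1{F_{k+\ell}}\le\frac1{F_k}\exp\Big(\frac\ell m\big(\gamma+3\epsilon+\mathbf 1\{\text{the frame is not quiet}\}\big)\Big).$$

Divide $1/F_k$ by the accumulated exponential factors, stop when $F_k<m^\epsilon$, and apply Ville's inequality with $\eta=m^{-\epsilon}$. By Steps 1 and 2, w.h.p.

$$F_k\ge m^{1-3\epsilon-(\gamma+3\epsilon)\tau_1-o(1)}$$

at all frame boundaries up to and including the stopping time. By (19) this exceeds $m^\epsilon$. Hence w.h.p. $F_k\ge m^\epsilon$ at every frame boundary.

**Step 5: leaving the manifold.** Fix $j\in\mathcal Z$. For every unit vector $v$, the quantity

$$\max\{|v_j|,\ |((I-aP)v)_j|\}\in[0,1]$$

has positive mean under $\pi$, because $\theta>0$. By compactness and weak convergence, its empirical mean is bounded below uniformly in $v$ for large $m$.

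Consider a quiet frame with $F_k\ge m^\epsilon$. At least $m^\epsilon/C$ entries have positive height. For each such $i$, (22) shows that on a part of $E_{i0}$ of probability at least $1/(Cm)$, the $j$th coordinate of $u_{k+1}$ or $u_{k+2}$ is nonzero. The frame therefore contains an iterate outside $\mathcal M$ with conditional probability at least $m^{\epsilon-1}/C$.

W.h.p. at least $m$ of the last $2m$ frames are of this kind. By (F2), w.h.p.

$$\bar k\ge k_1-O(m)\ge(\tau+\tau_1)m\log m.\qquad\square$$

### C.4 Proof of Theorem 2(2)

Take $b_i=0$, $\lambda=m^{-\beta}/2$ and $\|x^{(0)}\|=1$. Then $x^*=0$, $\delta_{\min}=\lambda$ and $B=1$. For the $P_i$, take any realization of independent samples from $\pi$ whose empirical law converges.

If $\beta=0$, take $n=1$. Every entry is $\frac12$-misleading, and Theorem 3 applies.

If $\beta>0$ and $\Phi$ satisfies (6), take $n=1$ and apply Theorem 4.

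In the remaining case, use (15) to choose $n$ such that (6) holds at $\theta=1$. By (5), $\Psi'(2)$ is continuous in $\theta$ and tends to $\Phi'(2)$ as $\theta\to0$. So some $\theta\in(0,1]$ gives equality in (6). For this $\theta$, concavity yields

$$1-\Psi(p)\le2\rho+(p-2)\frac{2\rho\beta}{1+2\beta}=2\rho\,\frac{1+p\beta}{1+2\beta}.$$

Hence $c_\Psi(\beta)\ge(1+2\beta)/(2\rho)\ge c_\Phi(\beta)$. The reverse inequality holds because $\Psi\le\Phi$. Theorem 4 completes the proof. □
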